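\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cadlag}{c\`adl\`ag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Nonanticipative \cadlag\ selections and continuity of intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a set-valued mapping on a time interval is known to be the image
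closure of its \cadlag\ selections. Can one such selection be produced without
looking ahead? We answer this for every family of closed values in a complete
separable metric space. A nonanticipative rule exists if and only if, for
mappings with these values, right inner semicontinuity and nonempty left limits
already guarantee a \cadlag\ selection. For point-separating families of convex
sets in $\R^d$, this happens exactly when the intersection of $d$ sets is a
continuous operation. Among convex families invariant under translations and
nonzero scalar multiples, only polyhedra with a fixed constraint matrix qualify.
We apply the result to continuous selections on paracompact spaces.
\end{abstract}

%---------------------------------------------------------
\section{Introduction}
%---------------------------------------------------------
Michael's theorems \cite{mic56} recover an inner semicontinuous closed
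convex-valued mapping from its continuous selections. Perkki\"o and
Trevi\~no-Aguilar \cite{pt22} studied the analogous representation
\begin{equation}\label{eq:rep}
\Gamma_t=\cl\{y(t)\mid y\in\D(\Gamma)\},\qquad t\in[0,T],
\end{equation}
of a mapping $\Gamma:[0,T]\tos\R^d$ by the set $\D(\Gamma)$ of its \cadlag\
selections, those that are right-continuous with left limits. Two conditions are
plainly necessary: $\Gamma$ is inner semicontinuous from the right, and its inner
limits $\vec\Gamma_t$ from the left are nonempty. For convex values, they proved
\eqref{eq:rep} from these two and a third condition that restricts oscillations
from the left.

Since $t$ is time, it is natural to ask that $y(t)$ be chosen using only the sets
$\Gamma_s$ with $s\le t$. The partitions of unity in \cite{pt22} look ahead, and
our purpose is to decide when looking ahead can be avoided. Call a family $\K$ of
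closed sets \emph{causal} if a single nonanticipative rule produces a \cadlag\
selection of every $\K$-valued mapping that satisfies \eqref{eq:rep}. We prove
that this is equivalent to a property in which information plays no role:
\begin{quote}
\emph{$\K$ is causal if and only if, for $\K$-valued mappings, the two necessary
conditions alone guarantee a \cadlag\ selection.}
\end{quote}
Neither convexity nor finite dimension is needed for this. Both properties are
also equivalent to a geometric one, which for point-separating convex families in
$\R^d$ is the continuity of $d$-fold intersections. It follows, for instance, that
the family of all closed convex sets is causal only for $d=1$, and that the order
intervals of a cone form a causal family only when the cone is polyhedral.

The question arises from stochastic control, where selections have to be adapted.
Under a fixed probability measure, the optional projection turns a bounded
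\cadlag\ selection of an optional closed convex-valued mapping into an adapted
one; see \cite[proof of Theorem~9]{pt18}, and \cite{mr98} for other adapted
selection results. The projection depends on the measure, whereas the rules
constructed here serve all measures at once. A second point of comparison is
convex body chasing \cite{fl93}. By \cite{blls,aggt,sel}, if a sequence of closed
convex sets in $\R^d$ has a selection of finite length, then one can be found
online. Our results show that this fails when ``of finite length'' is replaced by
``convergent'', and they identify the families for which it holds. The closest
work in selection theory concerns the almost lower semicontinuity of Deutsch and
Kenderov \cite{dk83,beer85} and the derived mappings of Brown \cite{bro89}. We are
not aware of an earlier link between these notions and nonanticipativity. Two
devices in the proofs are adapted from the theory of inductive inference: the
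locking sequences of Blum and Blum \cite{bb75}, and Gold's identification by
enumeration \cite{gold67}.

Section~\ref{sec:main} fixes the notation and states the main result,
Theorem~\ref{thm:main}, with its geometric forms, Theorems~\ref{thm:inter}
and~\ref{thm:poly}. Necessity in Theorem~\ref{thm:main} is proved in
Section~\ref{sec:nec}. Sufficiency is proved in Section~\ref{sec:suf}, where we
also show that Castaing representations cannot in general be made
nonanticipative. Section~\ref{sec:inter} proves the geometric forms, and
Section~\ref{sec:ex} contains examples. Section~\ref{sec:app} gives the
application to continuous selections.

%---------------------------------------------------------
\section{Notations and main theorem}\label{sec:main}
%---------------------------------------------------------
Let $T>0$ and let $(X,\rho)$ be a complete separable metric space with open balls
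$B(x,r)$. On $\R^d$ we use the euclidean metric. Throughout, $\K$ is a nonempty
family of nonempty closed subsets of $X$, and $\rho_K:=\dist(\cdot,K)$. We write
$Z(f)$ for the zero set of a function $f$.

As in \cite{pt22}, $\tau_r$ is the topology generated by the intervals $[a,b)$,
and $\Gamma:[0,T]\tos X$ is \emph{$\tau_r$-isc} if
$\{t\mid\Gamma_t\cap O\ne\emptyset\}$ is relatively $\tau_r$-open for every open
$O\subset X$. For $t\in(0,T]$, put
\[
f^\Gamma_t:=\limsup_{s\to t,\ s<t}\rho_{\Gamma_s},\qquad
\vec\Gamma_t:=Z(f^\Gamma_t).
\]
Thus $\vec\Gamma_t$ is the inner limit of $\Gamma$ from the left.

\begin{definition}
A \emph{rule} on a class $\C$ of mappings assigns to each $\Gamma\in\C$ a selection
$S\Gamma\in\D(\Gamma)$ in such a way that $S\Gamma(t)=S\Gamma'(t)$ whenever
$\Gamma=\Gamma'$ on $[0,t]$.
\end{definition}

No measurability is required of a rule. To test rules, we use the following
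mappings. Let $T_n:=T(1-1/n)$. The \emph{step mapping} of a sequence
$(K_n)_{n\ge1}$ equals $K_n$ on $[T_n,T_{n+1})$ and $K_1$ at $T$. If
$\liminf K_n:=Z(\limsup\rho_{K_n})$ is nonempty, the step mapping satisfies
\eqref{eq:rep}. Indeed, a convergent sequence $x_n\in K_n$ gives a \cadlag\
selection, whose value can be changed freely on one step or at $T$.

\begin{example}\label{ex:segments}
Let $c_k=0$ for odd $k$ and $c_k=1$ for even $k$, and consider the segments
\[
L:=[0,1]\times\{0\},\qquad L_k:=\{(\xi,(\xi-c_k)/k)\mid \xi\in[0,1]\}.
\]
Suppose that $S$ is a rule on the mappings with these values that satisfy
\eqref{eq:rep}. We build a sequence in stages, alternating $L_k$ and $L$ during
stage $k$. If this stage never ended, the inner limit would be $\{(c_k,0)\}$, and
the selection given by $S$ would converge to that point. So we may end the stage
at a step where the selection is within $1/4$ of $(c_k,0)$. The complete sequence
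converges to $L$, so its step mapping satisfies \eqref{eq:rep}. But the selection
given by $S$ has no left limit at $T$. Hence no such rule exists.
\end{example}

\begin{remark}\label{rem:ass}
The third condition of \cite{pt22}, Assumption~1 there, reads as follows.
\begin{itemize}
\item[(A)] If a bounded open set $O$ meets $\Gamma_s$ for all $s$ in some interval
$(t-\delta,t)$, then $\Gamma_s\cap O$ has a nonempty inner limit as $s\uparrow t$.
\end{itemize}
Proposition~3 of the arXiv version of \cite{pt22} asserts that \eqref{eq:rep}
implies (A). This is not so. The step mapping of $L,L_1,L,L_1,\dots$ satisfies
\eqref{eq:rep} and violates (A) at $T$ with $O=B((1,1/2),3/4)$. We use no result
of \cite{pt22} below. Proposition~\ref{prop:A} shows that (A) yields more than
\eqref{eq:rep}, namely a representation by rules.
\end{remark}

A \emph{profile} of $\K$ is a function $f=\limsup_n\rho_{K_n}$, with $K_n\in\K$,
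that has a zero. We then say that $(K_n)$ \emph{realizes} $f$. Let $\F(\K)$ be the
set of profiles. To allow side conditions such as (A), we fix any set $\F$ with
\[
\{\rho_K\mid K\in\K\}\subset\F\subset\F(\K).
\]
Let $\M$ be the class of $\tau_r$-isc mappings $\Gamma$ with values in $\K$ such
that $f^\Gamma_t\in\F$ for all $t\in(0,T]$. The main case is $\F=\F(\K)$. By
Lemma~\ref{lem:profiles}(a) in the appendix, the condition $f^\Gamma_t\in\F$ then
says only that $\vec\Gamma_t\ne\emptyset$. In that case $\M$ contains every
$\K$-valued mapping satisfying \eqref{eq:rep}.

Profiles belong to the set $\mathcal L$ of nonnegative $1$-Lipschitz functions on
$X$. A \emph{box} is a set
\[
U=\{g\in\mathcal L\mid g(x_i)<r_i,\ i=1,\dots,m\},\qquad m\ge0,
\]
and $U^*$ is the set given by the same data with $\le$ in place of $<$. We give
$\mathcal L$ the topology generated by the boxes. In it, $g_n\to f$ means that
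$\limsup g_n\le f$ pointwise. The topology is second countable, since it suffices
to take the $x_i$ in a countable dense set and the $r_i$ rational. We write
$K\in U$ for $\rho_K\in U$. The following facts are immediate.
\begin{itemize}
\item[(B1)] Every neighborhood of $f$ contains $U^*$ for some box $U\ni f$.
\item[(B2)] Let $(K_n)$ realize $f$. If $f\in U$, then $K_n\in U$ for large $n$. If
$K_n\in U$ for large $n$, then $f\in U^*$. The same holds for
$f=f^\Gamma_t\in\F$ and the sets $\Gamma_s$ as $s\uparrow t$.
\item[(B3)] If $\Gamma$ is $\tau_r$-isc, then $\{t\mid\Gamma_t\in U\}$ is
relatively $\tau_r$-open for every box $U$.
\end{itemize}

\begin{definition}
A \emph{core} of $\F$ is a mapping $G:\F\tos X$ with
$\emptyset\ne G(f)\subset Z(f)$ for all $f$ that is inner semicontinuous: if
$x\in G(f)$ and $g_n\to f$ in $\F$, then $\dist(x,G(g_n))\to0$.
\end{definition}

In the main theorem, (iv) trivially implies (i) and (ii).
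Propositions~\ref{prop:rulecore} and~\ref{prop:selcore} derive (iii) from (i) and
from (ii). Proposition~\ref{prop:suf} gives the remaining claims.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{itemize}
\item[(i)] There is a rule on the class of those $\Gamma\in\M$ that satisfy
\eqref{eq:rep}.
\item[(ii)] Every $\Gamma\in\M$ has a \cadlag\ selection.
\item[(iii)] $\F$ has a core.
\item[(iv)] There is a rule on $\M$.
\end{itemize}
If $Z$ itself is a core of $\F$, then every $\Gamma\in\M$ satisfies
\begin{equation}\label{eq:rulerep}
\Gamma_t=\cl\{S\Gamma(t)\mid S\text{ is a rule on }\M\},\qquad t\in[0,T].
\end{equation}
\end{theorem}

Thus $\K$ is causal exactly when these conditions hold for $\F=\F(\K)$.

In $\R^d$, convergence of sets is in the sense of Painlev\'e and Kuratowski, and
$\cl\K$ denotes the family of nonempty limits of sequences in $\K$. We say that
$\K$ \emph{separates points} if every singleton is an intersection of members of
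$\cl\K$. This holds if $\K$ contains all translates of a compact set.

\begin{theorem}\label{thm:inter}
Let $\K$ be a family of convex sets in $\R^d$ that separates points. Then $\K$ is
causal if and only if
\begin{equation}\label{eq:inter}
K^n_1\cap\dots\cap K^n_d\to K_1\cap\dots\cap K_d
\end{equation}
whenever $K^n_i\to K_i$ in $\cl\K$ and the intersections on the left are nonempty.
In this case \eqref{eq:rulerep}, and hence \eqref{eq:rep}, holds for every
$\tau_r$-isc $\K$-valued mapping with nonempty $\vec\Gamma_t$, $t\in(0,T]$.
\end{theorem}

\begin{theorem}\label{thm:poly}
Let $\K$ be a family of convex sets in $\R^d$ that is invariant under all maps
$x\mapsto a+\lambda x$ with $a\in\R^d$ and $\lambda\in\R\setminus\{0\}$. Then $\K$
is causal if and only if there is one matrix $M\in\R^{m\times d}$ such that every
$K\in\K$ has the form $\{x\mid Mx\le b\}$ with $b\in(-\infty,\infty]^m$.
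\end{theorem}

%---------------------------------------------------------
\section{Necessity of a core}\label{sec:nec}
%---------------------------------------------------------
The first proof turns the argument of Example~\ref{ex:segments} around. A rule
that cannot be made to oscillate must at some point stop reacting to small
perturbations, and the places where it stops form a core.

\begin{proposition}\label{prop:rulecore}
If (i) holds, then $\F$ has a core.
\end{proposition}
\begin{proof}
Let $S$ be the rule. A \emph{string} is a finite sequence in $\K$, and it is
\emph{in} a box $U$ if all its terms are. For a nonempty string
$h=(K_1,\dots,K_n)$, let $\sigma(h):=S\Gamma(T_n)\in K_n$, where $\Gamma$ is the
step mapping of $K_1,\dots,K_n,K_n,\dots$. If a sequence realizes a member of
$\F$, its step mapping belongs to $\M$ and satisfies \eqref{eq:rep}. By
nonanticipativity, $\sigma$ therefore converges along the initial strings of such
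a sequence. For a box $U$, put
\[
R(h,U):=\{\sigma(hh')\mid h'\text{ is a possibly empty string in }U\}.
\]

\emph{Claim.} Given $h$, $U$, $f\in\F\cap U$ and $\epsilon>0$, there are a string
$h'$ in $U$ and a box $V$ with $f\in V\subset U$ such that
$R(hh',V)\subset B(\sigma(hh'),\epsilon)$.

Suppose not. Let $V_1\supset V_2\supset\cdots$ be boxes inside $U$ that form a
neighborhood base at $f$. Let $(K_n)$ realize $f$; by (B2) we may assume that all
$K_n\in U$. Starting from $h$, for $n=1,2,\dots$ first append $K_n$, and then append
a string in $V_n$ that moves the value of $\sigma$ by at least $\epsilon$. Such a
string exists because the claim fails. The upper limit of the distance functions
equals $f$ along the terms $K_n$ and is at most $f$ along the other terms. So the
resulting sequence realizes $f$, but $\sigma$ does not converge along it. This
proves the claim.

Now let $G(f)$ be the set of points $x$ such that, for each $\epsilon>0$, there is a
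pair $(h,U)$ with $f\in U$ and $R(h,U)\subset B(x,\epsilon)$. We have
\begin{equation}\label{eq:hit}
G(f)\cap\cl R(h,U)\ne\emptyset\qquad\text{for all $(h,U)$ and all }f\in\F\cap U.
\end{equation}
Indeed, repeated use of the claim gives pairs $(h_n,U_n)$ with $f\in U_n$ such that
the nonempty sets $R(h_n,U_n)$ decrease, lie in $R(h,U)$, and have diameters
tending to zero. By completeness their closures have a common point, and it lies
in $G(f)$. Taking $U=\mathcal L$ shows that $G(f)\neq\emptyset$.

Let $x\in G(f)$ and $\epsilon>0$, and take $(h,U)$ as in the definition of $G(f)$.
By \eqref{eq:hit}, $\dist(x,G(g))\le\epsilon$ for all $g\in\F\cap U$, so $G$ is inner
semicontinuous. If $(K_n)$ realizes $f$, then $K_n\in U$ for large $n$, and so
$\sigma(hK_n)\in K_n\cap B(x,\epsilon)$. Hence $f(x)\le\epsilon$, which shows that
$G(f)\subset Z(f)$.
\end{proof}

\begin{remark}
Randomization does not help. Suppose that each $\Gamma$ as in (i) is assigned a
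process with paths in $\D(\Gamma)$, whose law at time $t$ depends only on
$\Gamma|_{[0,t]}$. Let $\sigma(h)$ be the law at time $T_n$. Since the Prokhorov
metric is complete, the claim and \eqref{eq:hit} hold as before and define sets
$\tilde G(f)$ of probability measures. If $x$ is in the support of $\mu$, then all
measures close enough to $\mu$ charge $B(x,\epsilon)$. The last paragraph of the
proof then shows that the union of the supports of the measures in $\tilde G(f)$
defines a core.
\end{remark}

The second proof constructs, for each profile, a mapping that is hardest to select
from.

\begin{proposition}\label{prop:selcore}
If (ii) holds, then $\F$ has a core.
\end{proposition}
\begin{proof}
A \emph{piece} is a $\tau_r$-isc $\K$-valued mapping $\gamma$ on a bounded interval
$[a,b)$ with $f^\gamma_t\in\F$ for all $t\in(a,b]$. Its \emph{end profile} is
$f^\gamma_b$. We identify pieces that differ by an increasing affine change of
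time. Selections of a piece are required to be \cadlag\ and to have a left limit
at $b$, called the \emph{end value}. By (ii), every piece has a selection. Let
$E(\gamma)$ be the closure of the set of end values. It is a nonempty subset of
$Z(f^\gamma_b)$. It does not change if $\gamma$ is replaced by a tail
$\gamma|_{[a',b)}$, because the piece $\gamma|_{[a,a')}$ has a selection.

Say that a sequence of pieces $\gamma_n$ \emph{tends to} $f\in\F$ if every box
containing $f$ contains all values of $\gamma_n$ for large $n$. In that case, let
$(K_n)$ realize $f$ and regard each $K_n$ as a constant piece. Place
$\gamma_1,K_1,\gamma_2,K_2,\dots$ on the consecutive intervals $[T_j,T_{j+1})$. The
result is a piece on $[0,T)$ with end profile $f$, which we call a
\emph{concatenation} of the $\gamma_n$.

Define
\[
G(f):=\bigcap\{E(\gamma)\mid\gamma\text{ has end profile }f\}.
\]
Step mappings provide such pieces, so $G(f)\subset Z(f)$. Fix $f$ and a decreasing
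neighborhood base of boxes $V_i$ at $f$.

We first show that the intersection is attained. As $X$ is second countable,
$G(f)=\bigcap_{i\ge1}E(\gamma^i)$ for a sequence of pieces with end profile $f$. By
(B2), we may pass to tails and assume that all values of $\gamma^i$ lie in $V_i$.
Cut $\gamma^i$ into consecutive pieces $\gamma^{i,1},\gamma^{i,2},\dots$ at times
increasing to its right endpoint. Enumerated in any order, the pieces
$\gamma^{i,j}$ tend to $f$. Indeed, $V_m$ contains the values of all those with
$i\ge m$ and, by (B2), of all but finitely many with $i<m$. Let $\gamma^f$ be a
concatenation of them, and take a selection of $\gamma^f$ with end value $x$. For
fixed $i$, its restrictions to the pieces $\gamma^{i,j}$ converge uniformly to $x$
as $j\to\infty$. They therefore fit together to a selection of $\gamma^i$ with end
value $x$. Hence $E(\gamma^f)\subset E(\gamma^i)$ for all $i$, and
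\[
G(f)=E(\gamma^f)\ne\emptyset .
\]

Now let $g_n\to f$ in $\F$. By (B2), $\gamma^{g_n}$ has a tail $\gamma_n$ whose
values lie in every $V_m$ with $m\le n$ and $g_n\in V_m$. The pieces $\gamma_n$ tend
to $f$; let $\gamma$ be a concatenation of them. If a selection of $\gamma$ has end
value $x$, then its end values on the pieces $\gamma_n$ converge to $x$ and lie in
$E(\gamma_n)=G(g_n)$. Inner limits are closed, so
$G(f)\subset E(\gamma)\subset\liminf G(g_n)$.
\end{proof}

%---------------------------------------------------------
\section{Sufficiency of a core}\label{sec:suf}
%---------------------------------------------------------
As in Michael's proof, the selection will be a uniform limit of approximate
selections. At each level of accuracy we keep a guess until it is refuted, and then
move on along a list that was fixed in advance.

\begin{proposition}\label{prop:suf}
If $\F$ has a core $G$, then there is a rule on $\M$. If $G=Z$, then
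\eqref{eq:rulerep} holds for every $\Gamma\in\M$.
\end{proposition}
\begin{proof}
Fix $\epsilon>0$ and put $r_k:=2^{-k}\epsilon$. A \emph{node of level} $k\ge1$ is a
pair $(U,x)$ of a box and a point such that
\begin{equation}\label{eq:node}
G(g)\cap B(x,r_k)\ne\emptyset\qquad\text{for all }g\in\F\cap U^*.
\end{equation}
We build a countable tree of nodes, starting from a root of level $0$ whose box is
$\mathcal L$. Let $(U,x)$ be a node of level $k$ in the tree. For each
$f\in\F\cap U^*$ choose $x'\in G(f)\cap B(x,r_k)$; at the root, choose any
$x'\in G(f)$. By inner semicontinuity and (B1), there is a box $U'\ni f$ such that
$(U',x')$ is a node of level $k+1$. Countably many of these boxes cover
$\F\cap U^*$. List the corresponding nodes as $(U_i,x_i)_{i\ge1}$, each repeated
infinitely often. They are the children of $(U,x)$. The tree does not depend on any
mapping.

Let $\Gamma\in\M$, and extend it to $[0,T+1)$ by the value $\Gamma_T$. Suppose that
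an interval $[a,b)$ is labeled by a node with box $U$, and that $\Gamma_t\in U$ on
$[a,b)$. We subdivide it as follows. Put $a_0:=a$ and $i_0:=0$. As long as $a_j<b$,
let
\begin{align*}
i_{j+1}&:=\min\{i>i_j\mid\Gamma_{a_j}\in U_i\},\\
a_{j+1}&:=\inf\big(\{t\in[a_j,b)\mid\Gamma_t\notin U_{i_{j+1}}\}\cup\{b\}\big),
\end{align*}
and label $[a_j,a_{j+1})$ by the child with index $i_{j+1}$. This index exists
because $\rho_{\Gamma_{a_j}}\in\F\cap U$. By (B3), $a_{j+1}>a_j$ and the infimum is
attained.

The subdivision is finite. Otherwise $a_j$ increases strictly to some $t\le b$, and
$f^\Gamma_t\in\F\cap U^*$ by (B2). So $f_t^\Gamma$ lies in a box $V$ that occurs
infinitely often among the $U_i$. By (B2) again, $\Gamma_s\in V$ on $[a_{j_0},t)$
for some $j_0$. Choose $i>i_{j_0}$ with $U_i=V$, and let $j\ge j_0$ be the last index
with $i_j<i$. Then $i_{j+1}=i$, and so $a_{j+1}\ge t$, a contradiction.

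Starting from $[0,T+1)$ labeled by the root, we obtain for each $k$ a finite
partition into intervals labeled by nodes of level $k$. For $k\ge1$, let $y_k(t)$
be the point of the node whose interval contains $t$. Then $y_k$ is a \cadlag\ step
function and $\rho(y_k,y_{k+1})<r_k$. Since $G(\rho_{\Gamma_t})\subset\Gamma_t$,
\eqref{eq:node} gives $\dist(y_k(t),\Gamma_t)<r_k$. Hence $y_k$ converges uniformly
on $[0,T]$ to some $S\Gamma\in\D(\Gamma)$, and $\rho(S\Gamma,y_1)\le\epsilon$.

Because the infima are attained, a time $t\in[a_j,b)$ satisfies $t<a_{j+1}$ if and
only if $\Gamma_s\in U_{i_{j+1}}$ for all $s\in[a_j,t]$. By induction on $k$ and $j$,
the partition points in $[0,t]$ and the labels of the intervals starting there are
determined by $\Gamma|_{[0,t]}$. So $S$ is a rule.

Finally, let $G=Z$, and fix $\Gamma\in\M$, $t\in[0,T]$ and
$x\in\Gamma_t=G(\rho_{\Gamma_t})$. We may take the first child of the root to be a
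node $(U,x)$ with $\Gamma_t\in U$. For all mappings, start the construction from
the intervals $[0,t)$ and $[t,T+1)$, both labeled by the root. This defines a rule
$S$ for which $y_1(t)=x$ at the given $\Gamma$, so that
$\rho(S\Gamma(t),x)\le\epsilon$.
\end{proof}

\begin{remark}
Let $\Gamma$ be a random mapping with all paths in $\M$, such that
$\rho_{\Gamma_t}(x)$ is progressively measurable for each $x$. The tree is countable,
and the partition points are successive debuts of progressive sets, all attained.
By the measurable projection theorem, they are stopping times of the universally
completed filtration, and $S\Gamma$ is adapted to it. No probability measure enters
the construction.
\end{remark}

For one mapping $\Gamma$, countably many rules suffice in \eqref{eq:rulerep}, since
$X$ is second countable and $\tau_r$ is hereditarily Lindel\"of. This is a Castaing
representation as in \cite[Proposition~10]{pt22}. However, the countably many rules
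cannot be chosen in advance, even for the causal family $\{[0,1],\{0\}\}$ on the
line. The proof is modeled on Kurepa's argument that the tree of bounded
well-ordered sets of rationals is not special; see \cite{tod84}.

\begin{proposition}\label{prop:castaing}
Let $K,K'$ be closed sets with $K\cap K'\ne\emptyset$ and $K\not\subset K'$. Let
$S_1,S_2,\dots$ be rules on the $\{K,K'\}$-valued mappings satisfying
\eqref{eq:rep}. Then there are such a mapping $\Gamma$ and a time $t$ with
$\Gamma_t\ne\cl\{S_n\Gamma(t)\mid n\ge1\}$.
\end{proposition}
\begin{proof}
Let $\C$ consist of the $\{K,K'\}$-valued mappings that are constant on a right
neighborhood of each point. They satisfy \eqref{eq:rep}, since a constant selection
can be modified on such a neighborhood. Fix $w\in K\setminus K'$ and put
$\epsilon:=\rho_{K'}(w)/2$.

A \emph{window} is a triple $(\gamma,s,u)$, where $0\le s<u\le T$ and $\gamma$ is the
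restriction of a member of $\C$ to $[0,s)$. A window $(\gamma',s',u')$
\emph{refines} it if $\gamma'$ extends $\gamma$ and $s<s'<u'<u$. An infinite chain
of refinements $(\gamma_n,s_n,u_n)$ determines a time $s^*:=\sup s_n$ lying in every
$(s_n,u_n)$. It also determines the mapping $\Gamma^*\in\C$ that extends all
$\gamma_n$ and equals $K$ on $[s^*,T]$. A window $(\gamma,s,u)$ \emph{blocks} a rule
$S$ if $\rho(S\Gamma(t),w)\ge\epsilon$ for all $t\in[s,u)$ and all $\Gamma\in\C$
extending $\gamma$.

Every window has a refinement that blocks a given rule $S$. Suppose not, and start
from any refinement $(\gamma_1,s_1,u_1)$. Given $(\gamma_n,s_n,u_n)$, there are
$\Gamma\in\C$ extending $\gamma_n$ and $t_n\in[s_n,u_n)$ with
$\rho(S\Gamma(t_n),w)<\epsilon$. Choose $t_n<t_n'<s_{n+1}<u_{n+1}<u_n$, and let
$\gamma_{n+1}$ equal $\Gamma$ on $[0,t_n')$ and $K'$ on $[t_n',s_{n+1})$. The
distance from $S\Gamma^*$ to $w$ is then less than $\epsilon$ at each $t_n$ and at
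least $2\epsilon$ at each $t_n'$. So $S\Gamma^*$ has no left limit at $s^*$, a
contradiction.

Now choose a chain whose $n$th window blocks $S_n$. Then $w\in\Gamma^*_{s^*}$, while
$\rho(S_n\Gamma^*(s^*),w)\ge\epsilon$ for all $n$.
\end{proof}

%---------------------------------------------------------
\section{Cores and continuity of intersections}\label{sec:inter}
%---------------------------------------------------------
In this section $X=\R^d$ and $\F=\F(\K)$. By Lemma~\ref{lem:profiles}(b), the
profiles are the functions $g=\sup_{K\in\A}\rho_K$, where $\A\subset\cl\K$ is a
nonempty family with nonempty intersection, and then $Z(g)=\bigcap\A$. We say that
$\K$ is \emph{regular at} $z$ if
\[
g_n\in\F(\K),\quad g_n(z)\to0\quad\Longrightarrow\quad\dist(z,Z(g_n))\to0.
\]
This is a form of the bounded regularity of \cite{bb96}, required uniformly over
all intersecting subfamilies. If $\K$ is regular at every point, then clearly $Z$
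is a core. The next lemma is a partial converse.

\begin{lemma}\label{lem:reg}
Let $\K$ be causal, and let $z$ be a zero of some profile. Then there is a point
$z'$ such that every profile vanishing at $z$ vanishes at $z'$, and
$\dist(z',Z(g_n))\to0$ for all profiles $g_n$ with $g_n(z)\to0$.
\end{lemma}
\begin{proof}
Put $f_\delta:=\sup\{\rho_K\mid K\in\K,\ \rho_K(z)<\delta\}$ and
$f:=\inf_{\delta>0}f_\delta$. Then $f(z)=0$, so $f$ is a profile by
Lemma~\ref{lem:profiles}(a). A profile $g$ with $g(z)<\delta$ satisfies
$g\le f_\delta$. Hence $g(z)=0$ implies $g\le f$, and $g_n(z)\to0$ implies
$g_n\to f$. By Theorem~\ref{thm:main} there is a core $G$, and any $z'\in G(f)$ has
both properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
Let $\K$ be causal. Each singleton $\{z\}$ is the zero set of a profile, so $z'=z$
in Lemma~\ref{lem:reg}, and $\K$ is regular everywhere. Let $K^n_i\to K_i$ be as in
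the statement and let $z\in\bigcap_iK_i$. The profiles $g_n:=\max_i\rho_{K^n_i}$
satisfy $g_n(z)\to0$, so $z\in\liminf_n\bigcap_iK^n_i$. The outer limit is always
contained in $\bigcap_iK_i$. This proves \eqref{eq:inter}.

Conversely, assume \eqref{eq:inter}, and suppose that $\K$ is not regular at some
$z$. Then there are a closed ball $C$ of positive radius centered at $z$ and
families $\A_n\subset\cl\K$ such that $\sup_{K\in\A_n}\rho_K(z)\to0$, while
$\bigcap\A_n$ is nonempty and misses $C$. By compactness, the intersection of
finitely many members of $\A_n$ already misses $C$. By Helly's theorem, at most
$d+1$ sets among these members and $C$ have empty intersection, and $C$ must be one
of them. So there are $K^n_1,\dots,K^n_d\in\A_n$ whose intersection is nonempty and
misses $C$. Along a subsequence, $K^n_i\to K_i\in\cl\K$ with $z\in K_i$ for each $i$.
This contradicts \eqref{eq:inter}. Hence $Z$ is a core, and Theorem~\ref{thm:main}
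applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Suppose that the matrix $M$ exists. We may assume that its rows $M_i$ are unit
vectors. Put $P_b:=\{x\mid Mx\le b\}$ and $h_b(x):=\max_i(M_i\cdot x-b_i)^+$. By
Hoffman's theorem \cite{hof52}, applied to the finitely many subsystems, there is a
constant $c$ such that
\[
h_b\le\rho_{P_b}\le c\,h_b\qquad\text{whenever }P_b\ne\emptyset.
\]
Let $g=\limsup\rho_{P_{b^n}}$ be a profile, and let $b:=\liminf b^n$
coordinatewise. Then $h_b\le g\le c\,h_b$. Hence $Z(g)=P_b$ and
$\dist(\cdot,Z(g))\le c\,g$. So $\K$ is regular everywhere, and thus causal.

Conversely, let $\K$ be causal. The family $\cl\K$ has the same invariance as $\K$.
Apply Lemma~\ref{lem:reg} with $z=0$. If $x\in K\in\cl\K$, then $K-x$ and $x-K$
contain $0$ and hence $z'$. It follows that $K+z'=K$ for all $K\in\cl\K$, so
$\dist(0,Z(g))=\dist(z',Z(g))$ for every profile $g$. Thus $\K$ is regular at $0$.
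In particular, there is $\delta>0$ such that every profile satisfies
\begin{equation}\label{eq:delta}
g(0)\le\delta\quad\Longrightarrow\quad\dist(0,Z(g))<1.
\end{equation}

Let $\mathcal V$ be the set of linear subspaces that are intersections of nonempty
subfamilies of $\cl\K$. We claim that $\mathcal V$ is finite. Otherwise, by
compactness of the Grassmannians, there are distinct $V,V'\in\mathcal V$ of equal
dimension such that each unit vector of $V$ is within $\delta$ of $V'$. Take a unit
vector $u\in V$ orthogonal to $V\cap V'$. Let $\A$ consist of the sets $K-u$, where
$K\in\cl\K$ contains $V$ or $V'$. All of them are within $\delta$ of $0$. Their
intersection is $(V\cap V')-u$, which has distance $1$ from $0$. This contradicts
\eqref{eq:delta}.

Let $x\in K\in\K$. The sets $n(K-x)$ converge to the tangent cone $C_x$ of $K$ at
$x$. So $\pm C_x\in\cl\K$, and $C_x\cap(-C_x)\in\mathcal V$. Taking $x$ in the relative
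interior shows that the subspace $V$ parallel to $\aff K$ belongs to $\mathcal V$.
If $K$ has exactly one supporting hyperplane at $x$ within $\aff K$, then $C_x$ is a
half-space of $V$ whose boundary belongs to $\mathcal V$. By
\cite[Theorem~18.8]{roc70}, $K$ is the intersection of $\aff K$ with the half-spaces
$x+C_x$ at all such points. We may therefore take as rows of $M$, with both signs,
a basis of $V^\perp$ for each $V\in\mathcal V$ and a normal to $V'$ within $V$ for
each pair $V'\subset V$ in $\mathcal V$ of codimension one.
\end{proof}

%---------------------------------------------------------
\section{Examples}\label{sec:ex}
%---------------------------------------------------------
We first consider three families of values. Part (c) below is the vector version of
the scalar barriers treated in \cite[Section~6]{pt22}. It shows that there is no
rule for keeping a \cadlag\ path between two symmetric $2\times2$ matrices in the
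semidefinite order.

\begin{corollary}
In $\R^d$ the following hold.
\begin{itemize}
\item[(a)] The family of all nonempty closed convex sets is causal if and only if
$d=1$.
\item[(b)] The family of all closed balls of a norm is causal if and only if the
unit ball is a polytope.
\item[(c)] For a closed convex cone $P$, the family of nonempty order intervals
$(a+P)\cap(b-P)$ is causal if and only if $P$ is polyhedral.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:poly}. Only the necessity in (c) needs a comment. If $e$ is in
the relative interior of $P$, then $P\cap(e-P)$ coincides with $P$ near the origin.
So $P$ is a tangent cone of a polyhedron.
\end{proof}

Without invariance under dilations, curved sets are allowed.

\begin{proposition}
For every $R<\infty$, the closed euclidean balls with radii in $[0,R]$ form a causal
family.
\end{proposition}
\begin{proof}
The family equals its closure. Given $\epsilon>0$, choose $\delta>0$ with
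$2R\delta+\delta^2\le\epsilon^2/4$. Let $\A$ be a subfamily with a common point $x$,
all of whose members are within $\delta$ of $z$. We show that
$\dist(z,\bigcap\A)\le\epsilon$, which gives regularity. We may assume
$|x-z|>\epsilon$. Put $\lambda:=\epsilon/(2|x-z|)$ and $w:=z+\lambda(x-z)$, so that
$|w-z|=\epsilon/2$. For a ball in $\A$ with center $c$ and radius $r$,
\begin{align*}
|w-c|^2&=(1-\lambda)|z-c|^2+\lambda|x-c|^2-\lambda(1-\lambda)|x-z|^2\\
&\le(r+\delta)^2-\epsilon^2/4\le r^2 .
\end{align*}
Hence $w\in\bigcap\A$.
\end{proof}

\begin{example}
The number $d$ in \eqref{eq:inter} cannot be lowered. For $d\ge2$, let the unit
vectors $v_1,\dots,v_d$ be the vertices of a regular simplex centered at the origin
in $e_d^\perp$. Let $\K$ consist of all singletons and all half-spaces with an outer
normal $v_i+\theta e_d$, $\theta\in[0,1]$. Any $d-1$ of these half-spaces omit some
index $j$, and $(v_i+\theta e_d)\cdot v_j=-1/(d-1)$ for $i\neq j$. So a point close
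to each of them enters all of them after a short move along $v_j$, and
$(d-1)$-fold intersections are continuous. On the other hand,
$\bigcap_i\{x\mid(v_i+\theta e_d)\cdot x\le0\}$ lies in $\{x_d\le0\}$ for $\theta>0$
and contains $e_d$ for $\theta=0$. Hence $\K$ is not causal.

Separation of points cannot be dropped either. The closed convex sets containing the
origin violate \eqref{eq:inter} for $d\ge2$, but $S\Gamma=0$ is a rule for them.
\end{example}

The last two examples use a proper subset $\F$ of $\F(\K)$. They make the
representations in \cite[Propositions~10 and~12]{pt22} nonanticipative. The first
also removes convexity, although it does not locate the jumps of the selections as
\cite{pt22} does.

\begin{proposition}\label{prop:A}
Let $\K$ be the family of all nonempty closed subsets of $\R^d$, and let
$\F=\{\rho_K\mid K\in\K\}$. Then \eqref{eq:rulerep} holds on $\M$. Moreover, $\M$
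contains every $\tau_r$-isc $\K$-valued mapping that satisfies (A) and has
$\vec\Gamma_t\neq\emptyset$ for all $t\in(0,T]$.
\end{proposition}
\begin{proof}
Since $\dist(\cdot,Z(g))=g$ for $g\in\F$, the mapping $Z$ is a core. Let $\Gamma$ be as
stated. If $r>f^\Gamma_t(x)$, then (A) with $O=B(x,r)$ shows that $\vec\Gamma_t$ meets
$\cl B(x,r)$. So $\rho_{\vec\Gamma_t}\le f^\Gamma_t$. The reverse inequality holds
because $f^\Gamma_t$ is $1$-Lipschitz and vanishes on $\vec\Gamma_t$. Thus
$f^\Gamma_t\in\F$.
\end{proof}

\begin{proposition}
The representation \eqref{eq:rulerep} holds on the class of $\tau_r$-isc closed
convex-valued mappings into $\R^d$ for which all $\Gamma_t$ and all $\vec\Gamma_t$,
$t>0$, have interior points.
\end{proposition}
\begin{proof}
This class is $\M$ when $\K$ consists of the closed convex sets with interior points
and $\F$ consists of the profiles whose zero sets have interior points. Let $f\in\F$,
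and let $x$ be an interior point of a simplex contained in $Z(f)$. There is
$\delta>0$ such that every convex set within $\delta$ of each vertex contains $x$; the
same observation is used in \cite[Proposition~12]{pt22}. Hence every profile that is
less than $\delta$ at the vertices vanishes at $x$. Such points $x$ are dense in the
convex set $Z(f)$, so $Z$ is a core.
\end{proof}

%---------------------------------------------------------
\section{An application to continuous selections}\label{sec:app}
%---------------------------------------------------------
Let $W$ be a topological space and let $\Phi:W\tos\R^d$ have nonempty closed convex
values. Put
\[
f_w:=\inf_{N}\,\sup_{v\in N}\rho_{\Phi(v)},\qquad\Phi'(w):=Z(f_w)\subset\Phi(w),
\]
where $N$ runs over the neighborhoods of $w$. This is the derived mapping of
\cite{bro89}. Every continuous selection of $\Phi$ is a selection of $\Phi'$, so one
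can exist only if $\Phi'$ has nonempty values. For compact values, this necessary
condition is the almost lower semicontinuity of \cite{dk83}. It is sufficient on
paracompact spaces when $d=1$ \cite{dk83}, but not in general \cite{beer85}. The
families of values for which it is sufficient turn out to be the causal ones.

\begin{theorem}
Let $\K=\cl\K$ be a family of convex sets in $\R^d$. Then $\K$ is causal if and only
if every $\K$-valued mapping $\Phi$ on a paracompact Hausdorff space for which
$\Phi'$ has nonempty values admits a continuous selection.
\end{theorem}
\begin{proof}
Let $G$ be a core of $\F(\K)$, and let $\Phi$ be as stated. By
Lemma~\ref{lem:profiles}(a), each $f_w$ is a profile. The functions
$w\mapsto f_w(x)$ are upper semicontinuous, so $w\mapsto f_w$ is continuous into
$\mathcal L$. Hence $w\mapsto G(f_w)\subset\Phi(w)$ is inner semicontinuous, and so
is its closed convex hull \cite[Propositions~2.3 and~2.6]{mic56}. An inner
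semicontinuous mapping with nonempty closed convex values on a paracompact Hausdorff
space has a continuous selection \cite[Theorem~3.2$''$]{mic56}. This is also a
selection of $\Phi$.

Conversely, we verify (ii) for $\F=\F(\K)$. Let $\Gamma\in\M$. Let $W$ be the split
interval, consisting of the points $t^-$ for $t\in(0,T]$ and $t^+$ for $t\in[0,T]$,
ordered by $t$ and by $t^-<t^+$. It is compact Hausdorff in the order topology. Put
$\Phi(t^+):=\Gamma_t$, and let $\Phi(t^-)$ be the limit of $\Gamma_{s_n}$ along some
strictly increasing sequence $s_n\to t$ for which the limit exists. This set contains
$\vec\Gamma_t$, so it is nonempty and belongs to $\K$. If
$\rho_{\Gamma_s}(x)\le\epsilon$ on $[a,b)$, then $\rho_{\Phi(v)}(x)\le\epsilon$ on the
open subset $[a^+,b^-]$ of $W$. The point $T^+$ is isolated. Therefore
$\Phi'(t^+)\supset\Gamma_t$ and $\Phi'(t^-)\supset\vec\Gamma_t$. So $\Phi$ has a
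continuous selection $\phi$, and $t\mapsto\phi(t^+)$ belongs to $\D(\Gamma)$.
\end{proof}

%---------------------------------------------------------
\section{Appendix}
%---------------------------------------------------------
We use two standard facts about sets in $\R^d$. Convergence to a nonempty closed set
is equivalent to pointwise convergence of the distance functions
\cite[Corollary~4.7]{rw98}. A sequence of sets that all meet one bounded set has a
subsequence converging to a nonempty closed set \cite[Theorem~4.18]{rw98}.

\begin{lemma}\label{lem:profiles}
\leavevmode
\begin{itemize}
\item[(a)] Let $\mathfrak B$ be a filter base on $\K$. If
$f:=\inf_{\A\in\mathfrak B}\sup_{K\in\A}\rho_K$ has a zero, then $f\in\F(\K)$.
\item[(b)] If $X=\R^d$, then $\F(\K)$ consists of the functions $\sup_{K\in\A}\rho_K$,
where $\emptyset\neq\A\subset\cl\K$ and $\bigcap\A\ne\emptyset$.
\end{itemize}
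\end{lemma}
\begin{proof}
Let $(q_n)$ list a countable dense subset of $X$, with each point repeated infinitely
often.

(a) Since $f$ has a zero, it is finite and $1$-Lipschitz. Choose
$\A_n\in\mathfrak B$ such that $\rho_K(q_i)<f(q_i)+1/n$ for all $K\in\A_n$ and
$i\le n$. Then choose $K_n\in\A_n$ with $\rho_{K_n}(q_n)>f(q_n)-1/n$. The equality
$\limsup\rho_{K_n}=f$ holds at every $q_i$, and hence everywhere.

(b) Let $(K_n)$ realize $f$, and let $\A\subset\cl\K$ be the set of limits of its
convergent subsequences. Since $f$ has a zero, every subsequence has a further
subsequence with a nonempty limit. Hence $f=\sup_{K\in\A}\rho_K$. Conversely, by (a)
applied to $\cl\K$ and $\mathfrak B=\{\A\}$, such a supremum is realized by a sequence
$K_n\in\cl\K$. It is then also realized by any $K_n'\in\K$ with
$|\rho_{K_n'}-\rho_{K_n}|<1/n$ at $q_1,\dots,q_n$.
\end{proof}

\begin{thebibliography}{99}

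\bibitem{aggt}
C.~J. Argue, A.~Gupta, G.~Guruganesh and Z.~Tang.
\newblock Chasing convex bodies with linear competitive ratio.
\newblock arXiv:1905.11877, 2019.

\bibitem{bb96}
H.~H. Bauschke and J.~M. Borwein.
\newblock On projection algorithms for solving convex feasibility problems.
\newblock {\em SIAM Rev.}, 38:367--426, 1996.

\bibitem{beer85}
G.~Beer.
\newblock On a theorem of Deutsch and Kenderov.
\newblock {\em J. Approx. Theory}, 45:90--98, 1985.

\bibitem{bb75}
L.~Blum and M.~Blum.
\newblock Toward a mathematical theory of inductive inference.
\newblock {\em Information and Control}, 28:125--155, 1975.

\bibitem{bro89}
A.~L. Brown.
\newblock Set valued mappings, continuous selections, and metric projections.
\newblock {\em J. Approx. Theory}, 57:48--68, 1989.

\bibitem{blls}
S.~Bubeck, Y.~T. Lee, Y.~Li and M.~Sellke.
\newblock Competitively chasing convex bodies.
\newblock arXiv:1811.00887, 2018.

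\bibitem{dk83}
F.~Deutsch and P.~Kenderov.
\newblock Continuous selections and approximate selection for set-valued mappings
and applications to metric projections.
\newblock {\em SIAM J. Math. Anal.}, 14:185--194, 1983.

\bibitem{fl93}
J.~Friedman and N.~Linial.
\newblock On convex body chasing.
\newblock {\em Discrete Comput. Geom.}, 9:293--321, 1993.

\bibitem{gold67}
E.~M. Gold.
\newblock Language identification in the limit.
\newblock {\em Information and Control}, 10:447--474, 1967.

\bibitem{hof52}
A.~J. Hoffman.
\newblock On approximate solutions of systems of linear inequalities.
\newblock {\em J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{mic56}
E.~Michael.
\newblock Continuous selections. I.
\newblock {\em Ann. of Math. (2)}, 63:361--382, 1956.

\bibitem{mr98}
M.~Michta and L.~E. Rybi\'nski.
\newblock Selections of set-valued stochastic processes.
\newblock {\em J. Appl. Math. Stochastic Anal.}, 11:73--78, 1998.

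\bibitem{pt18}
A.-P. Perkki\"o and E.~Trevi\~no-Aguilar.
\newblock Convex integral functionals of \cadlag\ processes.
\newblock arXiv:1812.04086, 2018.

\bibitem{pt22}
A.-P. Perkki\"o and E.~Trevi\~no-Aguilar.
\newblock Michael selections and Castaing representations with \cadlag\ functions.
\newblock arXiv:2204.04632, 2022; {\em Set-Valued Var. Anal.}, 2023.
\newblock Statements and numbering are quoted from the arXiv version.

\bibitem{roc70}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{rw98}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock {\em Variational Analysis}.
\newblock Springer, 1998.

\bibitem{sel}
M.~Sellke.
\newblock Chasing convex bodies optimally.
\newblock arXiv:1905.11968, 2019.

\bibitem{tod84}
S.~Todor\v{c}evi\'c.
\newblock Trees and linearly ordered sets.
\newblock In {\em Handbook of Set-Theoretic Topology}, pages 235--293.
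North-Holland, 1984.

\end{thebibliography}

\end{document}
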